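# A Short Proof that Integer Max-Linear Optimization Is Strongly Polynomial in a Generic Case

Claude

*Autonomous unpublished manuscript*

**Abstract** Butkovič and MacCaig proved that an integer max-linear optimization problem with $m$ equations and $n$ variables can be solved in $\mathcal O((m+n)^3)$ time if it has Property OneFP, a genericity condition on the fractional parts of its coefficients. We give a short, self-contained proof. Under this condition the equations are difference constraints, and one substitution reduces these to independent upper bounds on the variables. Feasibility, boundedness and explicit optimal solutions all follow from this substitution, and the running time improves to $\mathcal O(mn+n^3)$.

**Keywords** Max-linear optimization problem · Integer solution · Difference constraints

**Mathematics Subject Classification** 15A80 · 90C10

## 1 Introduction

Max-algebra is the linear algebra in which the maximum plays the role of the sum and the sum plays the role of the product. Its two-sided systems of equations model the synchronization of machines [1], and deciding their solvability is equivalent to solving mean payoff games [2]. Optimizing a max-linear function over the integer solutions of such a system, whose coefficients need not be integers, is the *integer max-linear optimization problem* (IMLOP).

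Butkovič and MacCaig studied integer solutions in [3–5]. In [4] they introduced a generic case, Property OneFP, in which each equation has just one pair of coefficients, one from each side, with equal fractional parts. They solved IMLOP in polynomial time in this case. The main theorem of [5] (Corollary 4.4 there) makes the bound strongly polynomial: under Property OneFP, both minimization and maximization take $\mathcal O((m+n)^3)$ time.

The proof in [5] is the only earlier one known to us. It separates the variables, forms the Kleene star of a matrix of order $m+n+1$, and passes to min-algebra. It then determines when this star has infinite entries, and treats the resulting cases separately for the two problems, deleting columns where necessary. The description of the integer solutions, the boundedness criteria and the attainment of the optimum are imported from [4].

We work directly with the original variables, and need none of these reductions or imported results. Two inequalities per column express each equation (Proposition 4.1), and one substitution then solves both problems (Theorem 4.1). Infinite entries of the star enter only as the answer "unbounded". The only result used without proof is the Floyd–Warshall algorithm, which [5] also uses. Under Property OneFP we obtain the bound $\mathcal O(mn+n^3)$, and the constraints may have coefficients equal to $-\infty$.

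The ingredients have precedents. The observation that fractional parts determine the maximal terms is from [4], and the rounding of difference constraints appears in [3]. That a choice of maximal terms turns a two-sided system into difference constraints is used by Lorenzo and de la Puente [6] and by Krivulin [7]; it corresponds to fixing a strategy in [2]. Describing a solution set as the image of a box under a Kleene star is a technique of Krivulin [8], see also [9, Sect. 3.1]. Butkovič [10, Sect. 5] substitutes a Kleene star into a max-linear objective with real variables. Our contribution is the combination of these ideas into a short proof of the whole theorem of [5].

## 2 Defining the Problem

Let $\varepsilon:=-\infty$, $\overline{\mathbb R}:=\mathbb R\cup\{\varepsilon\}$ and $\overline{\mathbb Z}:=\mathbb Z\cup\{\varepsilon\}$, and put $\lceil\varepsilon\rceil:=\varepsilon$. A vector all of whose entries are $\varepsilon$ is also written $\varepsilon$. A vector or matrix is *finite* if its entries are real. The symbol $\oplus$ denotes the entrywise maximum, and products of matrices and vectors are max-algebraic:
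$$(PQ)_{ij}:=\max_k\,(p_{ik}+q_{kj}).$$
The symbols $+$ and $-$ keep their usual meaning.

Given $A,B\in\overline{\mathbb R}^{m\times n}$, $c,d\in\overline{\mathbb R}^m$ and $f\in\mathbb R^n$, where $m,n\ge1$, IMLOP is the problem
$$f^Tx\to\min\text{ or }\max\qquad\text{s.t.}\quad Ax\oplus c=Bx\oplus d,\quad x\in\mathbb Z^n.$$
In [5], $A,B,c,d$ are also assumed finite. We write $f^{\min}$ and $f^{\max}$ for the infimum and supremum of $f^Tx$ over the feasible set. To *solve* the problem is to find an optimal solution and its value, or to report correctly that the problem is infeasible or that it is unbounded. As in [5], an addition, subtraction, comparison or rounding counts as one operation.

Set $a_{i,n+1}:=c_i$ and $b_{i,n+1}:=d_i$. Then $x\in\mathbb Z^n$ is feasible exactly when
$$(A|c)z=(B|d)z\quad\text{for }z=\begin{pmatrix}x\\0\end{pmatrix}.$$

**Definition 2.1** A pair $(j,t)\in\{1,\dots,n+1\}^2$ is a *matching pair* of row $i$ if $a_{ij}$ and $b_{it}$ are finite and $a_{ij}-b_{it}\in\mathbb Z$. The problem has *Property OneFP* if every row $i$ has exactly one matching pair $(r(i),r'(i))$, and the entries $a_{i,r(i)}$, $b_{i,r'(i)}$ are integers.

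**Remark 2.1** The last requirement is the normalization made in [5], and is achieved by subtracting a constant from each equation. It makes $a_{i,r(i)}$ and $b_{i,r'(i)}$ the only integer entries of row $i$, so one scan finds them. If the input is not normalized, the pairs can first be found by sorting the fractional parts in each row. This costs $\mathcal O(mn\log(n+1))$, which is also within $\mathcal O((m+n)^3)$.

## 3 Preliminary Results

A matrix $W\in\overline{\mathbb Z}^{k\times k}$ defines a digraph on $\{1,\dots,k\}$ with an arc $p\to q$ of weight $w_{pq}$ whenever $w_{pq}>\varepsilon$. Suppose that no cycle has positive weight. Deleting cycles from a walk then never lowers its weight. We may therefore define the *Kleene star* $W^*\in\overline{\mathbb Z}^{k\times k}$, whose $(p,q)$ entry is the greatest weight of a walk from $p$ to $q$, or $\varepsilon$ if there is no such walk. Walks without arcs are allowed, so the diagonal of $W^*$ is zero.

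The Floyd–Warshall algorithm either detects a positive cycle or computes $W^*$. It is strongly polynomial and takes $\mathcal O(k^3)$ operations [11, Chap. 5].

The next lemma is standard [1,3]. We include its proof.

**Lemma 3.1** *Let $W\in\overline{\mathbb Z}^{k\times k}$.*

(i) *If $z\in\mathbb Z^k$ and $Wz\le z$, then $W$ has no positive cycle and $W^*z=z$.*

(ii) *If $W$ has no positive cycle and $y\in\mathbb Z^k$, then $z:=W^*y$ is an integer vector with $z\ge y$ and $Wz\le z$.*

*Proof* (i) Adding the inequalities $w_{st}+z_t\le z_s$ along a walk of weight $\omega$ from $p$ to $q$ gives $\omega+z_q\le z_p$. Taking $p=q$ excludes positive cycles, and maximizing over walks gives $W^*z\le z$. The zero diagonal gives $W^*z\ge z$.

(ii) The zero diagonal gives $z\ge y$, so $z$ is finite and hence integer. An arc followed by a walk is a walk, so $WW^*\le W^*$ and $Wz\le z$. □

## 4 Solving IMLOP for Systems with Property OneFP

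### 4.1 Property OneFP and Difference Constraints

Assume Property OneFP. For all $i\le m$ and $j\le n+1$, consider the inequalities
$$a_{ij}+z_j\le b_{i,r'(i)}+z_{r'(i)},\qquad b_{ij}+z_j\le a_{i,r(i)}+z_{r(i)}.\tag{4.1}$$
Each can be written as $\alpha+z_j\le z_p$, which for integer $z$ is equivalent to $\lceil\alpha\rceil+z_j\le z_p$. Keeping the strongest inequality for each $(p,j)$, we see that for integer $z$ the system (4.1) is equivalent to $Wz\le z$, where $W\in\overline{\mathbb Z}^{(n+1)\times(n+1)}$ is given by
$$w_{pj}:=\max_{i:\,r'(i)=p}\lceil a_{ij}-b_{ip}\rceil\ \oplus\ \max_{i:\,r(i)=p}\lceil b_{ij}-a_{ip}\rceil.\tag{4.2}$$
An empty maximum is $\varepsilon$.

**Proposition 4.1** *Under Property OneFP, a vector $z\in\mathbb Z^{n+1}$ satisfies $(A|c)z=(B|d)z$ if and only if $Wz\le z$.*

*Proof* Fix $i$, and let $\alpha_i:=\max_j(a_{ij}+z_j)$ and $\beta_i:=\max_j(b_{ij}+z_j)$. Both are finite, since row $i$ has a matching pair.

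Suppose that $\alpha_i=\beta_i$, and let the two maxima be attained at $j$ and $t$. Then $a_{ij}-b_{it}=z_t-z_j\in\mathbb Z$, so $(j,t)=(r(i),r'(i))$. Both right-hand sides in (4.1) therefore equal $\alpha_i=\beta_i$, and (4.1) holds for row $i$.

Conversely, (4.1) gives
$$\alpha_i\le b_{i,r'(i)}+z_{r'(i)}\le\beta_i\le a_{i,r(i)}+z_{r(i)}\le\alpha_i.\qquad\square$$

### 4.2 Finding the Optimal Solutions

When $W$ has no positive cycle, split off the last row and column of $W^*$, and define a map $\varphi$ on $\mathbb Z^n$, by
$$W^*=\begin{pmatrix}C&l\\-u^T&0\end{pmatrix},\qquad\varphi(v):=Cv\oplus l.$$
Here $l\in\overline{\mathbb Z}^n$ and $u\in(\mathbb Z\cup\{+\infty\})^n$. Put $g^T:=f^TC$. The vector $g$ is finite, because $f$ is finite and $C$ has zero diagonal.

**Theorem 4.1** *An IMLOP with Property OneFP is feasible if and only if $W$ has no positive cycle. In that case the following hold.*

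(i) *The feasible set is $\{\varphi(v):v\in\mathbb Z^n,\ v\le u\}$.*

(ii) *If $u$ is finite, then $f^{\max}=f^Tu$, attained at $x=u$. Otherwise $f^{\max}=+\infty$.*

(iii) *$f^{\min}=f^Tl$. If this value is finite, then it is attained at $x=\varphi(\bar v)$, where*
$$\bar v_j:=\min\bigl(u_j,\lfloor f^Tl-g_j\rfloor\bigr).$$

*Proof* A positive cycle excludes feasible solutions, by Proposition 4.1 and Lemma 3.1(i). Suppose that there is none. Feasibility will follow from (i), since integer vectors $v\le u$ exist.

(i) For $v\in\mathbb Z^n$ we have
$$W^*\begin{pmatrix}v\\0\end{pmatrix}=\begin{pmatrix}\varphi(v)\\ 0\oplus\max_j(v_j-u_j)\end{pmatrix},$$
and the last entry is $0$ exactly when $v\le u$. So if $v\le u$, then Lemma 3.1(ii) and Proposition 4.1 show that $\varphi(v)$ is feasible and $\varphi(v)\ge v$. Conversely, if $x$ is feasible, then $W^*$ fixes $(x^T,0)^T$ by Proposition 4.1 and Lemma 3.1(i). Hence $x=\varphi(x)$ and $x\le u$.

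(ii) We have just seen that every feasible $x$ satisfies $x\le u$, and that $v\le\varphi(v)\le u$ for every integer $v\le u$. If $u$ is finite, then $u=\varphi(u)$ is the greatest feasible vector, so it maximizes $f^Tx$. If some $u_j=+\infty$, then $v_j$ can be arbitrarily large, and $f^T\varphi(v)\ge f_j+v_j$.

(iii) By (i), we are minimizing
$$f^T\varphi(v)=\max_j\,(g_j+v_j)\oplus f^Tl$$
over integer $v\le u$. The first term tends to $-\infty$ when all the $v_j$ do, so the infimum is $f^Tl$. If $f^Tl$ is finite, then $\bar v$ is an integer vector with $\bar v\le u$ and $g_j+\bar v_j\le f^Tl$ for all $j$. Thus $\varphi(\bar v)$ attains the infimum. □

The main theorem of [5] follows.

**Corollary 4.1** *Under Property OneFP, the minimization and maximization versions of IMLOP can both be solved in strongly polynomial time, with $\mathcal O(mn+n^3)$ operations. In particular, they can be solved in $\mathcal O((m+n)^3)$ time.*

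*Proof* Start with all entries of $W$ equal to $\varepsilon$. For each row $i$, find the matching pair by a scan and make the $2(n+1)$ updates prescribed by (4.2). This takes $\mathcal O(mn+n^2)$ operations in total. The Floyd–Warshall algorithm then detects infeasibility or returns $W^*$ in $\mathcal O(n^3)$ operations, and the formulas of Theorem 4.1 take $\mathcal O(n^2)$ more.

Outside the Floyd–Warshall algorithm, each number computed arises from input entries and entries of $W^*$ by a bounded number of additions, subtractions and roundings. For rational input, all numbers therefore have polynomial size. □

For finite input, [5] also recognizes the unbounded cases directly from $c$ and $d$. The algorithm does not need these criteria, but they are easily recovered.

**Corollary 4.2** *Suppose that $A,B,c,d$ are finite and that IMLOP is feasible and has Property OneFP. Then $f^{\max}=+\infty$ if and only if neither $c$ nor $d$ has an integer entry, and $f^{\min}=-\infty$ if and only if $c=d$.*

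*Proof* Let $K$ be the set of all indices $r(i)$ and $r'(i)$. By (4.2), row $p$ of $W$ is finite if $p\in K$ and is $\varepsilon$ otherwise. The same then holds for the off-diagonal part of row $p$ of $W^*$. Hence $u$ is finite exactly when $n+1\in K$, which gives the first claim, and $l=\varepsilon$ exactly when $K=\{n+1\}$.

If $K=\{n+1\}$, then (4.1) with $j=n+1$, at any feasible point, gives $c=d$. Conversely, if $c=d$, then $(n+1,n+1)$ is the matching pair of every row, so $K=\{n+1\}$. □

### 4.3 An Example

Let $f^T=(0,-1,1,0)$ and
$$(A|c)=\begin{pmatrix}3&0.5&-1.7&-2.5&-0.3\\-3.7&-1.9&-2.1&-3.7&-1\end{pmatrix},\quad (B|d)=\begin{pmatrix}1.4&1.1&1&-1.4&-0.2\\0.8&1&-1.3&-2.2&-2.4\end{pmatrix}.$$
This is the example of [5, Sect. 4.5] with $b_{14}$ changed from $-1.3$ to $-1.4$, because the original value forms a second matching pair with $c_1$. The matching pairs are $(1,3)$ and $(5,2)$, and
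$$W=\begin{pmatrix}-1&-1&-2&-4&-3\\-4&-2&-3&-4&-2\\2&0&-2&-3&-1\\\varepsilon&\varepsilon&\varepsilon&\varepsilon&\varepsilon\\2&2&0&-1&-1\end{pmatrix},\qquad W^*=\begin{pmatrix}0&-1&-2&-4&-3\\0&0&-2&-3&-2\\2&1&0&-2&-1\\\varepsilon&\varepsilon&\varepsilon&0&\varepsilon\\2&2&0&-1&0\end{pmatrix}.$$
The last row of $W^*$ gives the maximizer $u=(-2,-2,0,1)^T$, with $f^{\max}=1$. The last column gives $l=(-3,-2,-1,\varepsilon)^T$, so $f^{\min}=0$. Since $g^T=(3,2,1,0)$, a minimizer is $\varphi(\bar v)=\bar v=(-3,-2,-1,0)^T$. Both optimal values agree with those in [5]. The fourth variable, which is removed there before minimizing, needs no separate treatment.

## 5 Conclusions

Under Property OneFP, the feasible set of IMLOP is empty or is the image of $\{v\in\mathbb Z^n:v\le u\}$ under the map $v\mapsto Cv\oplus l$. The two optimal values are read from the last row and the last column of one Kleene star of order $n+1$. This proves the theorem of [5] with a running time that is linear in the number of equations.

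Uniqueness of the matching pairs was used only to locate the maximal terms in Proposition 4.1. For finite input without Property OneFP, the same proof expresses the feasible set as a union of sets of the above form, one for each choice of a matching pair in every row. There may be exponentially many choices, so this does not give a polynomial method for the general problem.

## References

1. Butkovič, P.: Max-Linear Systems: Theory and Algorithms. Springer, London (2010)
2. Akian, M., Gaubert, S., Guterman, A.: Tropical polyhedra are equivalent to mean payoff games. Int. J. Algebra Comput. **22**(1), 1250001 (2012)
3. Butkovič, P., MacCaig, M.: On integer eigenvectors and subeigenvectors in the max-plus algebra. Linear Algebra Appl. **438**, 3408–3424 (2013)
4. Butkovič, P., MacCaig, M.: On the integer max-linear programming problem. Discrete Appl. Math. **162**, 128–141 (2014)
5. Butkovič, P., MacCaig, M.: A strongly polynomial method for solving integer max-linear optimization problems in a generic case. J. Optim. Theory Appl. **165**(3), 941–963 (2015)
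6. Lorenzo, E., de la Puente, M.J.: An algorithm to describe the solution set of any tropical linear system $A\odot x=B\odot x$. arXiv:1007.5193
7. Krivulin, N.: Using matrix sparsification to solve tropical linear vector equations. arXiv:2210.00384
8. Krivulin, N.: Complete solution of a constrained tropical optimization problem with application to location analysis. arXiv:1311.2795
9. Parsons, J., Sergeev, S., Wang, H.: Tropical pseudolinear and pseudoquadratic optimization as parametric mean-payoff games. arXiv:2009.12930
10. Butkovič, P.: On tropical linear and integer programs. arXiv:1709.08983
11. Ahuja, R.K., Magnanti, T.L., Orlin, J.B.: Network Flows: Theory, Algorithms, and Applications. Prentice Hall, Englewood Cliffs (1993)
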